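# A sharp root-$n$ constant for the $H$-property of step-graphons with short steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n(W)$ be the probability that a graph on $n$ nodes sampled from a step-graphon $W$ has a cycle cover. In the residual case, $P_n(W)$ tends to some $p^*\in(0,1)$, and Gao, Hu and Chen showed that the error is at most $c(W)/\sqrt n$. We study how small this constant can be made. Suppose that $W$ has $q$ steps, each of length at least $a$, and that $an\to\infty$ with $an\ge\log^3q$. We prove that, uniformly in $W$,
$$P_n(W)-p^*\le(1+o(1))\sqrt{\frac{1+8a}{16\pi an}}.$$
The same bound holds for $p^*-P_n(W)$ up to an explicit exponential term. An example attains the bound as $a\to0$. The proof rests on a Berry–Esseen inequality for symmetric nearest-neighbor walks over convex cones with nonempty interior. Its leading term does not depend on the dimension, in a range of dimensions that we show to be nearly optimal.

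## 1 Introduction and Main Result

In this paper, we study the constant in the root-$n$ convergence of the probability $P_n(W)$ that a graph sampled from a step-graphon $W$ has a cycle cover. The graphon has the $H$-property if $P_n(W)\to1$. Belabbas, Chen and Başar [1, 2] proved that the limit is $0$ or $1$ outside a boundary case, called the residual case. Gao and Chen [3] identified the residual limit $p^*$ as the Gaussian measure of a cone. Gao, Hu and Chen [4] then proved that $|P_n(W)-p^*|\le c(W)/\sqrt n$.

For a network with many types of agents, the size of $c(W)$ decides whether this estimate says anything. The proof in [4] applies Bentkus's inequality for convex sets [5]. For $q$ equal steps, the resulting Gaussian approximation error is $400(q-1)^{7/4}/\sqrt n$. Ling [6] and Zhilova [7] recently removed the dimension factor from Bentkus's inequality, which lowers the order to $q^{3/2}/\sqrt n$. However, no inequality for all convex sets can be effective when $q\ll n\ll q^{3/2}$ (see Remark 3). Inequalities for polytopes, such as those in [8], depend on the number of facets and the angles between them.

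The contributions of this paper, formulated in Theorems 1 and 2 of Subsection 1.2, are the following:

1. For residual step-graphons with $q\to\infty$ equal steps and $n\ge q\log^3q$, the largest possible value of $P_n(W)-p^*$ is $(\frac14+o(1))\sqrt{q/(\pi n)}$. We obtain this from a bound for arbitrary step lengths and a matching example.
2. The bound holds for a symmetric nearest-neighbor walk and *every* closed convex cone with nonempty interior. If each coordinate has variance at least $m$, the dimension may be as large as $\exp(o(\sqrt m/\log m))$.
3. For general cones, the bound fails in dimension $\exp(\Lambda\sqrt m)$ when $\Lambda$ is a large constant.

For a half-space, the leading term is Esseen's lattice correction [9]. The second result can be viewed as a Gaussian, high-dimensional relative of the estimates of lattice point discrepancy by half the surface area, for which see [10].

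*Notation.* We write $e_1,e_2,\dots$ for the standard basis and $\|\cdot\|$ for the Euclidean norm. The standard normal density and distribution function are $\phi$ and $\Phi$. We set $\bar\Phi:=1-\Phi$ and $\rho:=1/\sqrt{2\pi}$. The constants $C,c>0$, and those implicit in $O(\cdot)$, are absolute.

### 1.1 Step-graphons and the residual case

**Definition 1 (Step-graphon).** A symmetric function $W:[0,1]^2\to[0,1]$ is a **step-graphon** if $[0,1]$ splits into intervals $I_1,\dots,I_q$, the steps, such that $W$ is constant on each $I_i\times I_j$. The lengths $x_i^*>0$ of the steps form the **concentration vector** $x^*$.

To sample $G_n\sim W$, give $n$ nodes independent uniform coordinates in $[0,1]$. Then join each pair of distinct nodes independently, with probability equal to the value of $W$ at their coordinates. Let $V_i$ be the set of nodes with coordinate in $I_i$, and let $y_i:=|V_i|$.

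We denote by $P_n(W)$ the probability that the nodes of $G_n$ can be covered by disjoint cycles. Cycles have length at least $3$. Our statements and proofs are unchanged if a single edge also counts as a cycle, as it does in [1, 2, 3].

**Definition 2 (Skeleton graph and edge cone).** The **skeleton graph** $S$ has nodes $1,\dots,q$. It has an edge $(i,j)$, possibly a loop, whenever $W>0$ on $I_i\times I_j$. The **edge cone** $\mathsf X\subseteq\mathbb R^q$ is generated by the vectors $e_i+e_j$ with $(i,j)\in E(S)$.

Thus $x\in\mathsf X$ if and only if there is a symmetric nonnegative matrix $(c_{ij})$, supported on $E(S)$, with row sums $x_i$. We call such a matrix a *plan* for $x$.

**Definition 3 (Residual case).** A step-graphon is **residual** if $S$ is connected, $S$ has an odd cycle (a loop counts), and $x^*$ lies on the boundary of $\mathsf X$.

In this case $\dim\mathsf X=q$, because a vector orthogonal to all generators changes sign along every edge and so must vanish.

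**Definition 4 (Tangent cone and conic radius).** For a residual $W$, the **tangent cone** $\Omega$ is the intersection of those facet-defining half-spaces of $\mathsf X$ whose boundaries contain $x^*$. The **conic radius** $\tau$ is the largest number in $(0,\frac12]$ such that every $x\in\Omega$ with $|x_i-x_i^*|\le\tau x_i^*$ for all $i$ belongs to $\mathsf X$.

The conic radius exists because $\mathsf X$ is polyhedral. We write $\delta$ for the smallest nonzero value of $W$.

### 1.2 Main result

For $k\ge1$ and $m\ge2$, let
$$\epsilon(k,m):=\left(\frac{\log(km)\,\log m}{\sqrt m}\right)^{1/4}.$$

**Theorem 1 (Main Theorem).** *There are absolute constants $C,\epsilon_0>0$ such that the following items hold:*

1. *Let $W$ be a residual step-graphon with $q$ steps, each of length at least $a$. If $an\ge1$ and $\epsilon:=\epsilon(q,2an)\le\epsilon_0$, then*
$$P_n(W)-p^*\le(1+C\epsilon)\sqrt{\frac{1+8a}{16\pi an}}.$$
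2. *Under the same hypotheses,*
$$p^*-P_n(W)\le(1+C\epsilon)\sqrt{\frac{1+8a}{16\pi an}}+2qe^{-\tau^2an/3}+8q^2ne^{-\delta an/64}.$$
3. *For each $a\in(0,\frac14]$, there is a residual step-graphon $W_a$, with steps of lengths $a,a,1-2a$, such that for all $n\ge1/a$,*
$$P_n(W_a)-p^*\ge\Big(1-\frac C{an}\Big)\frac1{\sqrt{16\pi an}}.$$

**Remark 1.** After subdividing its last step, $W_{1/q}$ is residual with $q$ equal steps. Hence, if $q\to\infty$ and $n\ge q\log^3q$, then
$$\sup_W\,\big(P_n(W)-p^*\big)=\frac{1+o(1)}4\sqrt{\frac q{\pi n}},$$
where $W$ ranges over the residual step-graphons with $q$ equal steps. Item 2 needs a term depending on $W$, since $P_n(W)\to0$ for fixed $n$ when the values of $W$ are scaled down.

**Remark 2.** The conic radius need not shrink as $q$ grows. Take nodes $1,\dots,k$ and $1',\dots,k'$, put a loop at each $j'$, and join $i$ to $j'$ when $j\le i$. Then $\mathsf X$ consists of the $x\ge0$ with $\sum_{i\le j}(x_{i'}-x_i)\ge0$ for all $j$. If $x^*_i=x^*_{i'}$ for all $i$, these $k$ inequalities are all tight at $x^*$, and $\tau=\frac12$.

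We deduce items 1 and 2 from a statement about random walks. Let $w_1,\dots,w_k>0$ with $\sum_jw_j\le1$. Consider i.i.d. steps that equal each of $e_j$ and $-e_j$ with probability $w_j/2$, and equal $0$ with the remaining probability. Let $D_n$ be the sum of $n$ steps, and let $\gamma_w$ be the law $N(0,\operatorname{diag}(w))$.

**Theorem 2 (Gaussian approximation over cones).** *The following items hold:*

1. *Suppose that $2\le m\le n\min_jw_j$ and $\epsilon:=\epsilon(k,m)\le\epsilon_0$. Then every closed convex cone $K\subseteq\mathbb R^k$ with apex $0$ and nonempty interior satisfies*
$$|\mathbf P(D_n\in K)-\gamma_w(K)|\le\frac{1+C\epsilon}{\sqrt{8\pi}}\sqrt{\frac1m+\frac4n}.$$
2. *Fix $\Lambda\ge1$, and let $m$ be a sufficiently large integer. Let $k=\lceil e^{\Lambda\sqrt m}\rceil$, $w_j=1/k$ and $n=km$. Then some such cone satisfies*
$$\gamma_w(K)-\mathbf P(D_n\in K)\ge\Big(\frac\Lambda{2500}-2\Big)\frac1{\sqrt m}.$$

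Section 2 proves the upper bounds. Subsection 2.1 reduces the problem to the walk and collects the tools, and Subsection 2.2 contains the main argument. Section 3 gives the examples for the two lower bounds, and Section 4 concludes.

## 2 Proof of the Upper Bounds

### 2.1 Preliminaries

#### 2.1.1 On cycle covers and the edge cone

The following lemma replaces the Blow-up Lemma used in [4], whose constants depend on $q$. Its proof uses the normalized matching property of random bipartite graphs, studied in [11].

**Lemma 1.** *If $W$ is residual and all $x_i^*\ge a$, then*
$$0\le\mathbf P(y\in\Omega)-P_n(W)\le2qe^{-\tau^2an/3}+8q^2ne^{-\delta an/64}.$$

*Proof.* The edges of a cycle cover give a plan for $y$. Since $\mathsf X\subseteq\Omega$, the first inequality follows.

The second is trivial if $an<8$, so assume $M:=an/2\ge4$. By Chernoff's bound, $|y_i-nx_i^*|\le\tau nx_i^*$ for all $i$, except with probability $2qe^{-\tau^2an/3}$. Condition on node coordinates for which this holds and $y\in\Omega$. Then $y\in\mathsf X$ and all $y_i\ge M$.

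Orient each edge of $G_n$ by a fair coin. For $(i,j)\in E(S)$, call a pair $A\subseteq V_i$, $B\subseteq V_j$ a *hole* if no arc goes from $A$ to $B$ and $|A|/y_i+|B|/y_j>1$. One of these two fractions exceeds $\frac12$. By symmetry, consider the case $|B|>y_j/2$.

Put $s:=|A|\ge1$ and $t:=y_j-|B|$. Then $sy_j>ty_i$, so $sy_j\ge(s+t)M/2$. At least $s(|B|-1)/2\ge(s+t)M/16$ unordered pairs can produce an arc from $A$ to $B$. They do so independently, each with probability at least $\delta/2$. With $\vartheta:=ne^{-\delta M/32}$, a hole therefore exists with probability at most
$$\min\Big\{1,\ 2q^2\sum_{s\ge1,\,t\ge0}\vartheta^{s+t}\Big\}\le8q^2\vartheta.$$

Suppose that there is no hole. Let $A$ be any set of nodes, with out-neighborhood $A^+$. Then $|A\cap V_i|/y_i\le|A^+\cap V_j|/y_j$ for all $(i,j)\in E(S)$. Multiplying by a plan for $y$ and summing gives $|A|\le|A^+|$. By Hall's theorem, some permutation moves every node along an arc. Its cycles have length at least $3$, since each edge has only one orientation. ∎

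#### 2.1.2 On the symmetry of the tangent cone

**Lemma 2.** *Let $W$ be residual with all $x_i^*\ge a$. There are $1\le k\le q$, weights $w_j\ge2a$, and a polyhedral cone $K\subsetneq\mathbb R^k$ with nonempty interior such that $\mathbf P(y\in\Omega)=\mathbf P(D_n\in K)$ for all $n$.*

*Proof.* Take a plan $(c_{il})$ for $x^*$. Let $(A_j,B_j)$, $1\le j\le k$, be the bipartitions of the bipartite components of its support. The two sides of such a component have the same $x^*$-mass, which we call $w_j/2$. Clearly $w_j\ge2a$. Define the surjective linear map
$$(Lx)_j:=\sum_{i\in A_j}x_i-\sum_{i\in B_j}x_i.$$
Then $Ly$ has the law of $D_n$.

Let $v$ be the inner normal of a facet through $x^*$. We have $v_i+v_l\ge0$ on every edge, and $\sum_{i,l}c_{il}(v_i+v_l)=2v^\top x^*=0$. So $v_i=-v_l$ on the support of the plan. Thus $v$ vanishes on the non-bipartite components and takes opposite constant values on $A_j$ and $B_j$. In particular $k\ge1$, and $v^\top x$ is a linear function of $Lx$.

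It follows that $\Omega=L^{-1}(K)$, where $K:=L(\Omega)$. This cone has nonempty interior because $\Omega\supseteq\mathsf X$. ∎

#### 2.1.3 On convex cones under the Gaussian measure

Let $K\subsetneq\mathbb R^k$ be a polyhedral cone with nonempty interior. Let $\mathcal U$ be the set of unit vectors $u$ with $u^\top x\le0$ for all $x\in K$. Define
$$b(x):=\max_{u\in\mathcal U}u^\top x,\qquad\|x\|_K:=\max_{u\in\mathcal U}|u^\top x|.$$
Then $b$ is convex, $K=\{b\le0\}$, and $|b(x)-b(x')|\le\|x-x'\|_K$.

We fix a measurable maximizer $u(x)$ in the definition of $b(x)$, as follows. If $x\notin K$ has nearest point $\bar x\in K$, then $b(x)=\operatorname{dist}(x,K)$ and $u(x)=(x-\bar x)/b(x)$. If $x\in K$, we take $u(x)$ to be the outer unit normal of a facet. This is possible because every $u\in\mathcal U$ is a nonnegative combination of these normals with coefficients summing to at least $1$.

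Below, $\Gamma$ denotes a standard Gaussian vector in $\mathbb R^k$.

**Lemma 3.** *The following two items hold:*

1. *For $t\ge0$, we have $\mathbf P(-t\le b(\Gamma)\le0)\le\rho t$ and $\mathbf P(0<b(\Gamma)\le t)\le\rho t+t^2/2$.*
2. *If $b(x)>0$, then $\|u(x')-u(x)\|^2\le4\|x'-x\|_K/b(x)$ for every $x'$.*

*Proof.* Let $\nu_j$ be the probability that the point of $K$ nearest to $\Gamma$ lies in the relative interior of a $j$-dimensional face. We use two known facts. By the conic Steiner formula ([12]; [13, Theorem 3.1]), $\operatorname{dist}(\Gamma,K)^2$ is a mixture of the laws $\chi^2_{k-j}$ with weights $\nu_j$. By the Gauss–Bonnet relation [13, Section 4], $\sum_j(-1)^j\nu_j=0$, since $K$ is not a subspace.

In particular, $\nu_{k-1}\le\frac12$. The second bound in item 1 follows, because $\mathbf P(\chi_1^2\le t^2)\le2\rho t$ and $\mathbf P(\chi_j^2\le t^2)\le t^2/2$ for $j\ge2$.

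If $-t\le b(x)\le0$, then $x-b(x)u(x)$ lies in the facet with normal $u(x)$. So these points are covered by the inward prisms of height $t$ over the facets. The $(k-1)$-dimensional Gaussian measures of the facets sum to $2\nu_{k-1}\le1$, which gives the first bound.

For item 2, write $u'=u(x')$. Since $u'^\top\bar x\le0$,
$$b(x)-2\|x'-x\|_K\le u'^\top x\le b(x)\,u'^\top u(x)=b(x)\big(1-\tfrac12\|u'-u(x)\|^2\big).\qquad∎$$

The next lemma is an instance of the contraction principle [14, Section 4.2].

**Lemma 4.** *Let $A$ be a random vector whose law is invariant under sign changes of coordinates. Suppose that $|A_j|\le1+|\Gamma_j|$ for all $j$. Then, for $p\ge1$,*
$$(\mathbf E\|A\|_K^p)^{1/p}\le C\big(\mathbf E\operatorname{dist}(\Gamma,K)+\sqrt p\big).$$

*Proof.* Let $\beta$ be an independent vector of fair signs. By symmetry and convexity,
$$\mathbf E\|A\|_K^p=\mathbf E\|(\beta_jA_j)_j\|_K^p\le\mathbf E\|(\beta_j+\beta_j|\Gamma_j|)_j\|_K^p.$$
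The vector $(\beta_j|\Gamma_j|)_j$ is standard Gaussian, with conditional mean $\sqrt{2/\pi}\,\beta$ given $\beta$. By the inequalities of Minkowski and Jensen, the right side is at most $3^p\,\mathbf E\|\Gamma\|_K^p$. Finally, $\|\Gamma\|_K\le\operatorname{dist}(\Gamma,K)+\operatorname{dist}(-\Gamma,K)$, and Gaussian concentration applies to the $1$-Lipschitz function $\operatorname{dist}(\cdot,K)$. ∎

#### 2.1.4 On the Poissonized walk

Let $N$ be Poisson with mean $n$, independent of the steps. Let $N^*$ be whichever of $N$ and $N+1$ has the parity of $n$.

**Lemma 5.** *The total variation distance between $D_{N^*}$ and $D_n$ is $O(k/n)$, and so is that between $D_N$ and $D_{N+1}$.*

*Proof.* After adding one coordinate if necessary, we may assume that $\sum_jw_j=1$. Let $\mu_i$ be the law of $D_i$, and let $\Delta_i:=\mu_{i+2}-\mu_i$.

Give a pair of steps the score $2/w_j$ if they are $e_j$ and $-e_j$ in some order, and the score $0$ otherwise. The score has conditional mean $1$ given either step, and its second moment is $2k$. Let $Q$ be the average score over all pairs among $i+2$ steps. The scores are uncorrelated, so $\operatorname{Var}Q\le4k/(i+1)^2$. Opposite steps cancel, so $\mu_i(z)=\mathbf E[Q\,\mathbf 1\{D_{i+2}=z\}]$. Hence
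$$\|\Delta_i\|_1\le\mathbf E|Q-1|\le\frac{2\sqrt k}{i+1}.$$

Since $\Delta_{i+j+2}-\Delta_{i+j}=\Delta_i*\Delta_j$, we obtain $\|\Delta_{l+2}-\Delta_l\|_1\le16k/(l+1)^2$. Summing twice gives, for $l\equiv n\pmod2$ and $l\ge n/2$,
$$\Big\|\mu_l-\mu_n-\frac{l-n}2\Delta_n\Big\|_1\le\frac{Ck(l-n)^2}{n^2}.$$
This also holds for $l<n/2$, where the left side is at most $2+\sqrt k$.

Averaging over $l=N^*$ proves the first claim. Conditioned on its parity, $N$ has mean $n+O(1)$ and variance $O(n)$. Each parity has probability $\frac12+O(e^{-2n})$. Using the inequality at $n$ and at $n+1$, we see that the laws of $D_N$ and $D_{N+1}$ are both within $O(k/n)$ of $(\mu_n+\mu_{n+1})/2$. ∎

The coordinates of $D_N$ are independent, and each is a difference of two independent Poisson variables. We smooth them by uniform noise, as in [15]. We then use a quantile coupling of Tusnády type, as in [16].

**Lemma 6.** *Let $\lambda=s^2$ exceed a suitable absolute constant. Let $\zeta$ be the difference of two independent Poisson variables of mean $\lambda/2$, with mass function $p$. Let $\upsilon,\upsilon'$ be uniform on $[-\frac12,\frac12]$, with $\zeta,\upsilon,\upsilon'$ independent. The following items hold:*

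1. *For integers $|z|\le\lambda$ and $x=z/s$,*
$$p(z)=\frac{\phi(x)}s\exp\Big\{\frac{x^4}{24\lambda}+O\Big(\frac{1+x^2}\lambda+\frac{x^6}{\lambda^2}\Big)\Big\}.$$
2. *Let $F$ be the distribution function of $(\zeta+\upsilon)/s$ or of $(\zeta+\upsilon+\upsilon')/s$. For $|x|\le c\lambda^{1/4}$,*
$$|F(x)-\Phi(x)|\le\frac{C(1+|x|^3)\phi(x)}\lambda,\qquad|F^{-1}(\Phi(x))-x|\le\frac{C(1+|x|^3)}\lambda.$$
3. *For every real $x$, $\big|\mathbf E[\upsilon+\upsilon'\mid\zeta+\upsilon+\upsilon'=x]\big|\le(1+|x|)/\lambda$.*

*Proof.* Let $\sinh\alpha=z/\lambda$ and $\lambda'=\lambda\cosh\alpha$. Fourier inversion after exponential tilting gives
$$p(z)=e^{\lambda'-\lambda-\alpha z}\,\frac1{2\pi}\int_{-\pi}^\pi e^{\lambda'(\cos t-1)}\cos\big(z(t-\sin t)\big)\,dt.$$
The last cosine is $1+O(z^2t^6)$, so the normalized integral equals $(2\pi\lambda')^{-1/2}(1+O(1/\lambda))$. Moreover, $\lambda'=\lambda+O(x^2)$ and
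$$\lambda'-\lambda-\alpha z=-\frac{x^2}2+\frac{x^4}{24\lambda}+O\Big(\frac{x^6}{\lambda^2}\Big).$$
This proves item 1.

For item 2, first consider $(\zeta+\upsilon)/s$ and $0\le x\le\lambda^{1/4}$. We compare its tail beyond $x$ with the Gaussian tail, using the cells of length $1/s$ centered at the points $z/s$.

- On a full cell with center $t\le2\lambda^{1/4}$, the two masses agree up to relative error $O((1+t^4)/\lambda)$. These cells contribute $O((1+x^3)\phi(x)/\lambda)$ in total.
- On the cell containing $x$, the densities differ by $\phi(x)\,O((1+x)/s+(1+x^4)/\lambda)$. Its contribution obeys the same bound.
- The remaining cells have mass $O(e^{-2\sqrt\lambda})=O(\phi(x)/\lambda)$ under both laws, by Chernoff's bound.

This gives the first estimate, and symmetry covers $x<0$. Averaging it over $\upsilon'$ gives the estimate for the second law, since $\mathbf E\Phi(x-\upsilon'/s)=\Phi(x)+O((1+|x|)\phi(x)/\lambda)$.

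Now put $t=C'(1+|x|^3)/\lambda$. For $c$ small, $t\le1/(1+|x|)$, so $\phi$ varies by a bounded factor on $[x-t,x+t]$. For $C'$ large, the first estimate then gives $F(x-t)\le\Phi(x)\le F(x+t)$. This is the second estimate.

For item 3, by symmetry let $x=z+t$ with $z\ge0$ an integer and $0\le t<1$. The conditional mean equals
$$\frac{t(1-t)\,(p(z)-p(z+1))}{(1-t)p(z)+tp(z+1)}.$$
We have $p(z)=e^{-\lambda}I_z(\lambda)$, where $I_z$ is the modified Bessel function. Its monotonicity in $z$ and its recurrence [17, §§10.29, 10.37] give
$$0\le p(z)-p(z+1)\le p(z)-p(z+2)=\frac{2(z+1)}\lambda p(z+1).$$
The claim follows. ∎

### 2.2 On the Gaussian approximation over cones

In this subsection, we prove item 1 of Theorem 2 and deduce items 1 and 2 of Theorem 1.

We write a ramp approximation of $\mathbf 1_K$ as a difference of two convex functions. Rounding to the lattice increases the mean of each, up to a small drift. The main task is to bound the part of this increase that occurs near $\partial K$.

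A closed convex cone is a decreasing intersection of polyhedral cones. We may therefore assume that $K$ is polyhedral, and also that $K\ne\mathbb R^k$. The hypothesis $\epsilon\le\epsilon_0$ forces $m$ to be large and $\log(km)/\sqrt m$ to be small. Note also that $k/n\le1/m$.

**The coupling.** Divide the $j$-th coordinate by $s_j:=\sqrt{nw_j}\ge\sqrt m$, and keep the name $K$ for the image of the cone. The Gaussian probability becomes $\mathbf P(\Gamma\in K)$.

Let $Z,Z^+,Z^*$ be the images of $D_N,D_{N+1},D_{N^*}$. The step $\xi:=Z^+-Z$ is independent of $(N,Z)$. It has mean $0$, covariance $I/n$, and norm at most $m^{-1/2}$.

Let $U,U'$ be uniform on $\prod_j[-\frac1{2s_j},\frac1{2s_j}]$, independent of each other and of everything else. Set
$$Y:=Z+U,\qquad X:=Z+U+U',\qquad\eta:=\mathbf E[Z-X\mid X].$$
Both $X$ and $Y$ have independent symmetric coordinates. Let $\Gamma$ and $\Gamma'$ be the standard Gaussian vectors obtained from $X$ and $Y$, respectively, by coordinatewise quantile transformation.

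With probability at least $1-m^{-10}$, all $\Gamma_j^2\le20\log(km)$. On this event, Lemma 6 gives
$$|X_j-\Gamma_j|+|\eta_j|\le C\,\frac{\log(km)}m\,(1+|\Gamma_j|).$$
The analogous statement holds for $Y-\Gamma'$. Each of the vectors $X-\Gamma$, $\eta$ and $Y-\Gamma'$, multiplied by the indicator of its event, has a sign-invariant law. We apply Lemma 4 to suitable multiples of these three vectors and of $U$ and $U'$, with $p=\log m$.

Put $\omega:=\mathbf E\operatorname{dist}(\Gamma,K)$, and define
$$d:=C_1\frac{\omega+\sqrt{\log m}}{\sqrt m},\qquad\kappa:=\frac{d\log(km)}{\sqrt m},$$
with $C_1$ a large absolute constant. By Markov's inequality, there is an event $\mathcal G$ of probability $1-O(m^{-10})$ on which:

- $\|X-\Gamma\|_K$, $\|Y-\Gamma'\|_K$ and $\|\eta\|_K$ are at most $\kappa$;
- any two of $X,Y,Z,Z^+,\Gamma,\Gamma'$ are within $d$ in $\|\cdot\|_K$.

Suppose that $\omega\ge3\sqrt{\log m}$. Then $d\le\omega/2$. On $\mathcal G$, the event $Z^*\in K$ forces $\operatorname{dist}(\Gamma,K)\le\omega/2$, which has probability at most $e^{-\omega^2/8}\le1/m$. By Lemma 5, both probabilities in the theorem are then $O(1/m)$, and we are done.

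From now on, $\omega<3\sqrt{\log m}$. Set
$$\sigma^2:=\frac1m+\frac4n,\qquad r:=\frac\sigma2,\qquad T_0:=\frac d{\epsilon^2},\qquad T:=\frac d{\epsilon^3}.$$
The definitions give
$$\kappa\le r\le d,\qquad\kappa=O(\epsilon^4\sigma),\qquad T=O(\epsilon),\qquad\kappa T=O(\epsilon\sigma^2).\tag{1}$$

By Lemma 4 and Jensen's inequality, $\|U\|_K$, $\|U'\|_K$ and $\|\eta\|_K$ have bounded fourth moments, and $\|\xi\|_K\le1$. By Cauchy–Schwarz, the complement of $\mathcal G$ therefore contributes $O(m^{-5})$ to each expectation below. We absorb these terms without further mention.

**The main estimate.** Let $h_\alpha:=\max\{b-\alpha,0\}$, and let $\mathcal N$ be the event $\{b(X)\le2d\}$.

**Proposition 1.** *For $|\alpha|\le r$, the quantity $J_\alpha:=\mathbf E\big[(h_\alpha(Z^*)-h_\alpha(X))\mathbf 1_{\mathcal N}\big]$ satisfies*
$$-C\epsilon\sigma^2\le J_\alpha\le(1+C\epsilon)\frac{\rho\sigma^2}8.$$

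*Proof.* Write $h=h_\alpha$. This convex function has the subgradient $\nabla h(x):=u(x)\mathbf 1\{b(x)>\alpha\}$.

We flatten $h$ slowly. Let $\theta(t)=t$ for $t\le T_0$, let $\theta'$ decrease linearly from $1$ to $0$ on $[T_0,T_0+T]$, and let $\theta$ be constant afterwards. Put $g:=\theta\circ h$ and $\nabla g:=\theta'(h)\nabla h$, so that $0\le g\le2T$. For $f\in\{g,h\}$, define
$$B_f(x,x'):=f(x')-f(x)-\nabla f(x)^\top(x'-x).$$
By convexity, $B_h\ge0$. We also define
$$R_i:=\{x:\ T_0-id\le b(x)\le T_0+T+id\},\qquad\mathcal S:=\{-2d\le b(\Gamma)\le T_0+T+4d\}.$$
On $\mathcal G$, the event $X\in R_2$ implies $Z\in R_3$, which implies $\mathcal S$. By Lemma 3,
$$\mathbf P(\mathcal S)\le(1+C\epsilon)\rho T.\tag{2}$$
We estimate the sum $\mathcal B:=B_g(X,Z)+B_g(Z,Y)+B_g(Z,Z^+)$ in two ways.

*Step 1: the mean of $\mathcal B$ is negligible.* Since $U$ and $\xi$ are centered and independent of $Z$,
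$$\mathbf E\mathcal B=\big(\mathbf Eg(Y)-\mathbf Eg(X)\big)+\big(\mathbf Eg(Z^+)-\mathbf Eg(Z)\big)-\mathbf E[\nabla g(X)^\top\eta].$$
On $\mathcal G$, each of $|g(X)-g(\Gamma)|$, $|g(Y)-g(\Gamma')|$ and $|\nabla g(X)^\top\eta|$ is at most $\kappa\mathbf 1_{\mathcal S}$. Also, $\mathbf Eg(\Gamma)=\mathbf Eg(\Gamma')$. The middle difference is $O(T/m)$ by Lemma 5. By (1) and (2),
$$\mathbf E\mathcal B=O(\epsilon\sigma^2).\tag{3}$$

*Step 2: a pointwise lower bound.* Let $\|x'-x\|_K\le d$, and put $t:=\nabla h(x)^\top(x'-x)$. Then $|t|\le d$, and $g(x')\ge\theta(h(x)+t)$ because $\theta$ is nondecreasing. Taylor's formula for $\theta$ gives
$$B_g(x,x')\ge-\frac1{2T}\big(u(x)^\top(x'-x)\big)^2\,\mathbf 1_{R_2}(x).$$
If moreover $b(x)\le3d$, then $h(x),h(x')\le5d\le T_0$, so $B_g(x,x')=B_h(x,x')$. Consequently, on $\mathcal G$,
$$\mathcal B\ge\big(B_h(X,Z)+B_h(Z,Z^+)\big)\mathbf 1_{\mathcal N}-\frac{Q_1+Q_2}{2T},\tag{4}$$
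where
$$Q_1:=\big(u(X)^\top(Z-X)\big)^2\mathbf 1_{R_2}(X),\qquad Q_2:=\big((u(Z)^\top U)^2+(u(Z)^\top\xi)^2\big)\mathbf 1_{R_2}(Z).$$

*Step 3: the quadratic terms.* By independence,
$$\mathbf EQ_2\le\Big(\frac1{12m}+\frac1n\Big)\mathbf P(Z\in R_2).$$
Given $X$, the coordinates of $Z-X$ are independent with mean vector $\eta$. Hence
$$\mathbf EQ_1\le\mathbf E\Big[\Big(\sum_ju_j(X)^2(U_j+U_j')^2+\|\eta\|_K^2\Big)\mathbf 1_{R_2}(X)\Big].$$
On $\mathcal G\cap\{X\in R_2\}$, item 2 of Lemma 3 gives $\|u(X)-u(Z)\|^2\le4d/(T_0-2d)=O(\epsilon^2)$. Thus $\sum_j|u_j(X)^2-u_j(Z)^2|=O(\epsilon)$.

Since $(U_j+U_j')^2\le1/m$, replacing $u(X)$ by $u(Z)$ changes the sum by $O(\epsilon/m)$. We then replace $\mathbf 1_{R_2}(X)$ by $\mathbf 1_{R_3}(Z)$ and use the independence of $U+U'$ and $Z$. This gives
$$\mathbf EQ_1\le\Big(\frac{1+C\epsilon}{6m}+\kappa^2\Big)\mathbf P(Z\in R_3)+O(m^{-5}).$$
Now $\frac1{6m}+\frac1{12m}+\frac1n=\frac{\sigma^2}4$. By (1) and (2), $\mathbf E(Q_1+Q_2)\le(1+C\epsilon)\rho T\sigma^2/4$. Together with (3) and (4), this yields
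$$\mathbf E\big[\big(B_h(X,Z)+B_h(Z,Z^+)\big)\mathbf 1_{\mathcal N}\big]\le(1+C\epsilon)\frac{\rho\sigma^2}8.\tag{5}$$

*Step 4: conclusion.* The vector $Z^*-Z=\xi\,\mathbf 1\{N\not\equiv n \bmod 2\}$ is centered given $(N,Z,X)$. Therefore
$$J_\alpha=\mathbf E\big[\big(B_h(X,Z)+B_h(Z,Z^*)\big)\mathbf 1_{\mathcal N}\big]+\mathbf E\big[\nabla h(X)^\top\eta\,\mathbf 1_{\mathcal N}\big].$$
On $\mathcal G$, the last integrand is at most $\kappa\mathbf 1_{\mathcal S}$ in absolute value, so its mean is $O(\epsilon\sigma^2)$. Since $Z^*\in\{Z,Z^+\}$, we have $0\le B_h(Z,Z^*)\le B_h(Z,Z^+)$. The proposition now follows from (5). ∎

*Proof of item 1 of Theorem 2.* For $\alpha\in\{-r,0\}$, let
$$\psi_\alpha:=1-\frac{h_\alpha-h_{\alpha+r}}r.$$
This function equals $1$ where $b\le\alpha$, equals $0$ where $b\ge\alpha+r$, and is linear in $b$ in between. Hence $\psi_{-r}\le\mathbf 1_K\le\psi_0$. We make three comparisons.

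First, $\psi_\alpha(X)=\psi_\alpha(Z^*)=0$ on $\mathcal G\setminus\mathcal N$. By Proposition 1,
$$|\mathbf E\psi_\alpha(Z^*)-\mathbf E\psi_\alpha(X)|\le\frac{|J_\alpha-J_{\alpha+r}|}r+O(m^{-10})\le(1+C\epsilon)\frac{\rho\sigma}4.$$

Second, by Lemma 3 and (1),
$$|\mathbf E\psi_\alpha(X)-\mathbf E\psi_\alpha(\Gamma)|\le\frac\kappa r\,\mathbf P(|b(\Gamma)|\le2r)+O(m^{-10})=O(\epsilon\sigma).$$

Third, $\mathbf E\psi_\alpha(\Gamma)=\frac1r\int_\alpha^{\alpha+r}\mathbf P(b(\Gamma)\le t)\,dt$. By Lemma 3 again,
$$|\mathbf E\psi_\alpha(\Gamma)-\mathbf P(\Gamma\in K)|\le\frac{\rho r}2+\frac{r^2}6=\frac{\rho\sigma}4+O(\sigma^2).$$

Adding these bounds gives $|\mathbf P(Z^*\in K)-\mathbf P(\Gamma\in K)|\le(1+C\epsilon)\rho\sigma/2$. By Lemma 5, passing from $D_{N^*}$ to $D_n$ costs $O(1/m)=O(\epsilon\sigma)$. Since $\rho/2=1/\sqrt{8\pi}$, the proof is complete. ∎

*Proof of items 1 and 2 of Theorem 1.* Take the walk and the cone from Lemma 2. Apply item 1 of Theorem 2 with $m=2an$, noting that $\epsilon(k,m)\le\epsilon(q,m)$. We obtain
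$$|\mathbf P(y\in\Omega)-\gamma_w(K)|\le(1+C\epsilon)\sqrt{\frac{1+8a}{16\pi an}}.$$
Letting $n\to\infty$ here and in Lemma 1 shows that $p^*=\gamma_w(K)$. Both items now follow from Lemma 1. ∎

## 3 Examples for the Lower Bounds

### 3.1 On the constant: item 3 of Theorem 1

Let $W_a$ be the $\{0,1\}$-valued step-graphon with $x^*=(a,a,1-2a)$ whose skeleton graph has the edges $(1,2)$, $(2,2)$, $(2,3)$ and $(3,3)$. Its edge cone is $\{x\ge0:x_1\le x_2\}$. So $W_a$ is residual and $\Omega=\{x_1\le x_2\}$. By symmetry,
$$\mathbf P(y\in\Omega)=\tfrac12+\tfrac12\mathbf P(y_1=y_2),\qquad p^*=\tfrac12.$$

Suppose that $2\le y_1\le y_2$ and $y_3\ge3$. Then one cycle alternates between $V_1$ and $y_1$ nodes of $V_2$. The remaining nodes form a clique of size at least $3$, so $G_n$ has a cycle cover. By Chernoff's bound,
$$P_n(W_a)-p^*\ge\tfrac12\mathbf P(y_1=y_2)-Ce^{-can}.$$

Fourier inversion gives
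$$\mathbf P(y_1=y_2)=\frac1{2\pi}\int_{-\pi}^\pi\big(1-2a(1-\cos t)\big)^n\,dt.$$
The integrand is nonnegative because $a\le\frac14$. For $|t|\le1$, it is at least $(1-at^2)^n\ge e^{-ant^2}(1-a^2nt^4)$. Therefore
$$\mathbf P(y_1=y_2)\ge\frac{1-C/(an)}{\sqrt{4\pi an}},$$
which proves item 3. ∎

### 3.2 On the range of dimensions: item 2 of Theorem 2

Fix $\Lambda$ and let $m\to\infty$. Put $t:=\sqrt{2\Lambda}\,m^{1/4}$, so that $t^2=2\log k+o(1)$, and consider
$$K:=\{x\in\mathbb R^k:\ x_j\le tx_1\text{ for }2\le j\le k\}.$$
We use the vectors $Z,Z^*,Y,\Gamma'$ of Subsection 2.2, whose construction needs no assumption on $\epsilon$. The rescaling leaves $K$ unchanged.

By item 1 of Lemma 6, the density of $Y_j$ is at least $e^{\Lambda^2/100}\phi$ on $[t/2,3t]$ for large $m$. Let $\Delta:=\Lambda^2/(300t)$. Uniformly in $x\in[t/2,2t]$,
$$\mathbf P(Y_j>x+\Delta)\ge(1-o(1))\,e^{\Lambda^2/100-2t\Delta}\,\bar\Phi(x)\ge\bar\Phi(x).$$
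Thus $Y_j\ge\Gamma'_j+\Delta$ whenever $\Gamma_j'\in[t/2,2t]$.

Let $M:=\max_{j\ge2}\Gamma'_j$. By the standard estimates for Gaussian maxima, $M/t\to1$ in probability, and $M\in[t/2,2t]$ except with probability $o(m^{-1/2})$. Each coordinate of $Z^*$ is within $2/\sqrt m$ of that of $Y$. Outside the exceptional event, $Z^*\in K$ therefore implies
$$Y_1\ge\frac{M+\Delta}t-\frac4{\sqrt m}.$$

The variable $Y_1$ is independent of $M$. By Lemma 6, its distribution function is uniformly within $O(1/m)$ of $\Phi$. Using Lemma 5, we get
$$\mathbf P(D_n\in K)\le\mathbf E\,\bar\Phi\Big(\frac{M+\Delta}t\Big)+\frac{4\rho+o(1)}{\sqrt m},\qquad\gamma_w(K)=\mathbf E\,\bar\Phi\Big(\frac Mt\Big).$$
Since $\Delta/t=\Lambda/(600\sqrt m)$, it follows that
$$\sqrt m\,\big(\gamma_w(K)-\mathbf P(D_n\in K)\big)\ge\frac{\phi(1)\Lambda}{600}-4\rho-o(1).$$
For large $m$, the right side exceeds $\Lambda/2500-2$. ∎

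**Remark 3.** The restriction to cones is essential. Let $w_j=1/k$ and $n=km$, with $m\to\infty$ and $m=o(\sqrt k)$. Then $\mathbf EZ_j^4=3+1/m$, while $\sum_jZ_j^4$ has variance $O(k)$. Passing from $Z$ to $Z^*$ changes this sum by $O(1)$ in mean. By Chebyshev's inequality and Lemma 5, the convex set $\{\sum_jx_j^4\le3k+k/(2m)\}$ contains $D_n/\sqrt m$ with probability tending to $0$. Its standard Gaussian measure tends to $1$. The walk is a linear image of a multinomial vector with $q=2k$ equal cells, so the same failure occurs for that vector.

## 4 Conclusions

We have bounded the root-$n$ error in the residual case in terms of the length $a$ of the shortest step, and shown that the bound is attained as $a\to0$. The bound is uniform over skeleton graphs, provided that $an\to\infty$ and $\log q=o(\sqrt{an}/\log(an))$. Deviations below $p^*$ carry an additional exponential term.

For general convex cones, the restriction on the dimension is necessary up to its logarithmic factor. We have not determined whether it is needed for edge cones, and we do not claim that the factor $1+8a$ is optimal for fixed $a$.
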